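# Identifying Complier Average Causal Effects for Clustered RCTs from the Clustering Itself

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a treatment changes who receives services, effects within principal strata are usually recovered by assuming ignorable service receipt, monotonicity with exclusion restrictions, or a parametric mixture. This article shows that a clustered RCT can identify all of these effects without those assumptions and without covariates. The information comes from variation in the latent composition of clusters. Our main result allows any number of service options and an unknown finite number of latent types per stratum. It also allows an unrestricted additive effect for every service group in every cluster, which captures cluster-level confounding, service quality and spillovers. The key assumption is that, apart from these effects, each type has the same outcome distribution in all clusters. The required rank and asymmetry conditions hold generically, and they yield a closed-form, asymptotically normal estimator with bounded cluster sizes. Without the additive effects, the type space can be arbitrary, three individuals per cluster suffice, and two do not.

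## 1. Introduction

Many clustered randomized controlled trials (RCTs) evaluate a change to a service that only some members of each cluster use. A school might retrain its tutors, for example, and the retraining might also alter which students are tutored. The intention-to-treat (ITT) effect then mixes better tutoring for students who would be tutored anyway, changes in who is tutored, and spillovers onto students who are never tutored. Schochet [1] formalized this problem using principal stratification [2] and defined complier average causal effect (CACE) estimands for it.

The difficulty is that each observed group of recipients or nonrecipients mixes two principal strata in unknown proportions. The weighting estimators in [1] assume that service receipt is ignorable given covariates. For the always-takers, they also assume that the two potential service decisions are conditionally independent. They rule out spillovers, and they cannot absorb cluster-level confounders with fixed effects, because weights fitted in one research group must be applied to different clusters. Clustering matters there mainly for the standard errors.

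This article shows that the clustering can itself resolve the mixtures. Let $N_{rr'}$ count the members of a cluster whose service status would be $r$ under treatment and $r'$ under control. The outcomes of recipients in a treatment cluster measure linear combinations of $N_{11}$ and $N_{10}$. Those in a control cluster measure combinations of $N_{11}$ and $N_{01}$. The only direction the two sets share is $N_{11}$, the always-taker count. No cluster is seen in both conditions, so the two sets cannot be compared directly. Randomization, however, gives cluster composition the same distribution in both research groups. If that distribution has no symmetries, there is just one way to line the two sets up.

Clusters also differ for reasons other than composition. We therefore give each service group in each cluster its own additive effect, which may depend arbitrarily on who is in the cluster and who is served. Differencing removes these effects but leaves quadratic functions of the composition. The main technical step recovers the linear functions from the quadratic ones when the outcome distributions and the number of latent types are unknown.

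Section 2 reviews related work, and Sections 3 and 4 give the framework and estimands. Section 5 states the identification and estimation results. Section 6 examines the conditions, and Section 7 concludes. Proofs are in Appendix A.

## 2. Related Literature

Instrumental variable methods identify complier effects under monotonicity and exclusion restrictions [3], and principal score methods do so under ignorability [1,4]. Recent relaxations of the latter treat the association between the service decisions as a sensitivity parameter [5] or report bounds [6]. Model-based methods are available for clustered designs [7], although finite mixtures can be unstable [8]. With within-cluster spillovers, Kang and Keele [9] prove impossibility results, and Bhandari et al. [10] develop Bayesian methods under monotonicity.

The closest causal work uses variation across sites. Jiang, Ding and Geng [11] assume that outcome distributions within strata are the same in several trials. They prove identification under monotonicity and study local identification without it. Jiang and Ding [12] treat general auxiliary variables when the joint distribution of the potential intermediates is identified. Yuan et al. [13] weaken homogeneity to a zero-correlation condition, while keeping monotonicity and exclusion restrictions. Wu and Mao [14] avoid monotonicity by assuming that transitions between potential outcomes are the same across trials. All of these methods observe each site, or each value of the auxiliary variable, in both research conditions. A clustered RCT does not, and Hoshino [15] shows that it leaves cross-condition moments of cluster means unidentified in general. To our knowledge, the results below are the first to point identify principal strata from the clustering alone.

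Several of our tools have precedents. Gulrajani and Hashimoto [16] showed that asymmetry of third moments identifies a linear map between unpaired samples, including in topic models; see also [17,18]. Our linking step uses that principle, together with a version of the skewness vector of [19]. Grouped observations are used to identify mixtures in [20]. Our removal of the cluster effects adapts the idea of recovering a Veronese variety from the Lie algebra of its quadratic equations [21]. What is new is the recovery of composition moments under unrestricted cluster effects, and the use of the two research groups' service partitions to isolate the strata.

## 3. Notation and Potential Outcomes Framework

There are $m$ clusters, of which $mp$ are treated $(0<p<1)$. We drop the cluster subscript. A cluster has $n$ members, listed in random order, where $n$ is random and bounded. If the cluster is assigned to condition $t\in\{1,0\}$, member $i$ has service status $R_i(t)\in\{0,\dots,K-1\}$ and outcome $Y_i(t)$. We write $y_i$ for the observed outcome. The *principal stratum* is $S_i=(R_i(1),R_i(0))$, and the *service group* $(t,r)$ is $\{i:R_i(t)=r\}$. The setting of [1] has $K=2$.

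*Assumption 1 (A1): Sampling and randomization*: Clusters are independent and identically distributed and are completely randomized. A cluster's assignment affects neither other clusters nor its own membership.

Each member has a latent *type* $W_i$ in an unknown finite set $\mathcal W$, and every type occurs with positive probability. The type determines service receipt through $R_i(t)=\rho_t(W_i)$, and we put $\mathcal W_{tr}=\{w:\rho_t(w)=r\}$. A stratum may contain many types.

The types in each cluster all lie in one of the unknown sets $\mathcal V_1,\dots,\mathcal V_G\subseteq\mathcal W$. Types are *compatible* if they lie in a common $\mathcal V_g$. The basic case is $G=1$. Larger $G$ allows latent classes of clusters, between which a stratum's outcome distribution may differ. The types of cluster-mates need not be independent or conditionally independent.

*(A2): Outcome model*:
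$$Y_i(t)=U_{t,R_i(t)}+\varepsilon_i(t).\tag{1}$$
Given $n$, the types and the integrable variables $U_{t,r}$, the errors $\varepsilon_1(t),\dots,\varepsilon_n(t)$ are independent with distributions $F^t_{W_i}$. The $F^t_w$ are unknown, have finite means, and do not vary across clusters.

The joint distribution of the types and the group effects $U_{t,r}$ is unrestricted. These effects can thus represent unmeasured cluster-level confounders and service quality. They can also be arbitrary functions of everyone's service receipt, so spillovers shared by a service group are allowed.

*(A3): Group sizes*: Each service group is empty or has at least six members.

## 4. Estimands

As in [1], individuals are weighted equally. For a stratum $s=(r,r')$, define
$$\pi_s=\frac{E\sum_i 1(S_i=s)}{E[n]},\qquad \mu^t_s=\frac{E\sum_i 1(S_i=s)Y_i(t)}{E\sum_i 1(S_i=s)},\qquad \tau_s=\mu_s^1-\mu_s^0,\tag{2}$$
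where the last two require $\pi_s>0$. The ITT effect is $\sum_s\pi_s\tau_s$.

For $K=2$, $\tau_{11}$ is the effect on always-takers, and the CACE-T and CACE-TC estimands of [1] are $\pi$-weighted averages of the $\tau_s$. We do not set $\tau_{00}=0$, so the spillover on never-takers is also an estimand.

We call a quantity *identified* if it takes the same value in any two models that satisfy the stated assumptions and give the same distribution of observed data. The two models may have different type sets.

## 5. Identification and Estimation

### 5.1. Identification with Unrestricted Group Effects

Three further conditions are needed. The first two apply to every $(t,r)$ for which $\mathcal W_{tr}$ is nonempty.

*(A4): Separation*: For a compatible unordered pair $\{w,w'\}$ in $\mathcal W_{tr}$, including $w=w'$, consider the distribution of $|\varepsilon-\varepsilon'|$ for independent $\varepsilon\sim F^t_w$ and $\varepsilon'\sim F^t_{w'}$. These distributions are linearly independent.

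Thus types must differ in spread or shape. A pure difference in location cannot be told apart from a group effect in a group that contains only one type.

Let $\chi$ indicate that group $(t,r)$ has at least eight members. If it does, draw eight of them at random without replacement. Also define, for functions $f_l$ on $\mathcal W$, the *composition moments*
$$M_k(f_1,\dots,f_k)=E\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{l=1}^k f_l(W_{i_l}),\qquad k=1,2,3.\tag{3}$$

*(A5): Variation in composition*: (i) Index a matrix by the compatible multisets of four types from $\mathcal W_{tr}$. Let its $(\alpha,\beta)$ entry be the probability that $\chi=1$ and that the first and last four draws have types $\alpha$ and $\beta$. This matrix is nonsingular. (ii) The bilinear form $M_2$ is nondegenerate.

*(A6): Asymmetry*: The identity is the only linear map of $\mathbb R^{\mathcal W}$ that fixes the constant function $1$ and preserves $M_1$, $M_2$ and $M_3$.

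**Result 1.** *Under (A1)–(A6), every share $\pi_s$ is identified, as are $\mu_s^1$, $\mu_s^0$ and $\tau_s$ whenever $\pi_s>0$.*

For estimation we use an explicit condition that implies (A6). Define operators $L_f$ and a function $f^*$ by
$$M_2(L_fg,g')=M_3(f,g,g'),\qquad M_2(f^*,f)=\operatorname{tr}L_f\qquad\text{for all }f,g,g',\tag{4}$$
and put $L=L_{f^*}$.

*(A6\*): Asymmetry in rank form*: The functions $1,L1,L^21,\dots$ span $\mathbb R^{\mathcal W}$.

### 5.2. The Identifying Formula

Let $h:\mathbb R\to\mathbb R^q$ be bounded, measurable and even, with first coordinate $1$. Call $h$ *adequate* if, in each group, the vectors $H(w,w')=E\,h(\varepsilon-\varepsilon')$ are linearly independent over the pairs in (A4). Under (A4), the indicators $1(|x|\le c)$ at enough cutoffs $c$ give an adequate $h$. Adding coordinates preserves adequacy. Let $e_1,\dots,e_q$ be the unit vectors.

The formula is built in five steps. The first three are carried out separately in each research group $t$.

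**1. Find the scores that are linear in the composition.** In group $(t,r)$, label the outcomes of the eight draws $y_1,\dots,y_8$, and write $h_{kl}=h(y_k-y_l)$. Set
$$\Gamma=E\big[\chi\,(h_{56}\otimes h_{78})(h_{12}\otimes h_{34})^\top\big],\qquad \mathcal A_r=\big\{De_1:(D\otimes I+I\otimes D)\ker\Gamma\subseteq\ker\Gamma\big\},\tag{5}$$
where $D$ ranges over $q\times q$ matrices.

**2. Find the score for the type means.** Solve the following linear system for $b_r,c_1,\dots,c_q\in\mathbb R^q$, taking the minimum-norm solution:
$$\Gamma(e_u\otimes b_r-c_u\otimes e_1)=E\big[\chi\,(h_{56}\otimes h_{78})\,(e_u^\top h_{12})(y_3-y_1)\big],\qquad u=1,\dots,q.\tag{6}$$

**3. Compute the moments.** Put $\mathcal A^t=\bigoplus_r\mathcal A_r\subseteq\mathbb R^{Kq}$, $b^t=(b_r)_r$ and $e=(e_1,\dots,e_1)$. For $a=(a_r)_r$ and two members $i,i'$ of group $r$, let $a[i,i']=a_r^\top h(y_i-y_{i'})$. Define
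$$M^t_k(a^1,\dots,a^k)=E\sum_{i_1,\dots,i_k\text{ distinct}}\operatorname{avg}\prod_{l=1}^k a^l[i_l,i_l'],\tag{7}$$
$$\Psi^t(a,b)=E\sum_i\operatorname{avg}\ a[i,i']\big(y_{i''}-b[i'',i''']\big).\tag{8}$$
Each average runs over the choices of primed partners from the same service group as the unprimed index, with all individuals distinct. Such choices exist by (A3).

**4. Link the research groups.** Let $\mathcal E^t$ be the orthogonal complement in $\mathcal A^t$ of the null space of $M_2^t$ on $\mathcal A^t$. Let $\bar e^{\,t}$ be the projection of $e$ onto $\mathcal E^t$. There is exactly one linear bijection $C^t:\mathcal E^{1-t}\to\mathcal E^t$ that sends $\bar e^{\,1-t}$ to $\bar e^{\,t}$ and carries $M_k^{1-t}$ to $M_k^t$ for $k=1,2,3$. Extend it by zero on the orthogonal complement.

Under (A6\*) the link has a closed form. Compute the operator $L$ on $\mathcal E^t$ from $M_2^t$ and $M_3^t$ using (4), and let $Z^t$ have the $Kq$ columns $\bar e^{\,t},L\bar e^{\,t},L^2\bar e^{\,t},\dots$. Then $C^t=Z^t(Z^{1-t})^+$, where $+$ denotes the Moore–Penrose inverse.

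**5. Isolate a stratum.** Let $\Pi_r$ keep block $r$ of a vector and set the other blocks to zero. For $s=(r,r')$, put $J^1=\Pi_rC^1\Pi_{r'}C^0$ and $J^0=\Pi_{r'}C^0\Pi_rC^1$. Then
$$\pi_s=\frac{M_1^1(J^1e)}{M_1^1(e)},\qquad \mu^t_s=\frac{M_1^t(J^tb^t)+\Psi^t(J^te,b^t)}{M_1^t(J^te)}.\tag{9}$$

The individual types are never estimated, and mixture components are never labeled. The strata are picked out by the two observed service partitions.

### 5.3. Asymptotic Distribution and Standard Errors

The expectations in (5)–(8) form a finite vector $\theta^t$ for each research group. Let $\hat\theta^t$ be the average of the corresponding cluster-level statistics over that group, with the random draws averaged out.

Represent null spaces and ranges by the projectors $I-X^+X$ and $XX^+$. Formula (9) then involves only matrix arithmetic and Moore–Penrose inverses. Define $\hat\tau_s$ by inserting $\hat\theta^t$ and discarding, in every such inverse, the singular values below $m^{-1/4}$. This requires no iteration and no knowledge of the number of types.

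**Result 2.** *Assume (A1)–(A5) and (A6\*), that $h$ is adequate, that $E\sum_iY_i(t)^2<\infty$, and that $\pi_s>0$. As $m\to\infty$, with probability tending to one, $\hat\tau_s=\phi(\hat\theta^1,\hat\theta^0)$ for a fixed smooth function $\phi$, and*
$$\sqrt m\,(\hat\tau_s-\tau_s)\xrightarrow{d}N\Big(0,\ \frac{\nabla_1^\top\Sigma_1\nabla_1}{p}+\frac{\nabla_0^\top\Sigma_0\nabla_0}{1-p}\Big).\tag{10}$$
*Here $\nabla_t$ is the gradient of $\phi$ in $\theta^t$, and $\Sigma_t$ is the covariance matrix of the cluster-level statistics. The plug-in variance estimator is consistent. The same conclusions hold for the shares and for the CACE-T and CACE-TC estimands.*

### 5.4. Identification with Unrestricted Types

If clusters differ only through who is in them, the type space need not be finite. Let $\mathcal W$ be any measurable space, fix $n\ge3$, and replace (A2)–(A6) by the following conditions.

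*(A2b): Compositional clusters*: Each cluster has a random probability measure $\nu$ on $\mathcal W$. Given $\nu$, the pairs $(W_i,Y_i(t))$ are independent, with $W_i\sim\nu$ and $Y_i(t)\mid W_i=w\sim F^t_w$. Outcomes are integrable.

*(A4b): Completeness*: For each $t$ and square-integrable $f$, $E[f(W_i)\mid R_i(t),Y_i(t)]=0$ implies $f(W_i)=0$ almost surely.

Write $\nu(f)=\int f\,d\nu$. Let $\mathcal H$ be the $L^2$ closure of the random variables $\nu(f)$, over square-integrable $f$. Let $\mathcal H_{tr}$ be the closure of those with $f=0$ outside $\mathcal W_{tr}$.

*(A5b): Variation*: For each $t$, the spaces $\mathcal H_{t0},\dots,\mathcal H_{t,K-1}$ are linearly independent. The $L^2$ and $L^3$ norms are equivalent on $\mathcal H$.

*(A6b): Asymmetry*: The identity is the only orthogonal map of $\mathcal H$ that fixes $1$ and preserves $\xi\mapsto E[\xi^3]$.

**Result 3.** *Under (A1), (A2b) and (A4b)–(A6b), the observed distribution of three cluster-mates identifies $\Pr(S_i=s,\,Y_i(t)\le c)$ for all $s$, $t$ and $c$.*

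For example, (A4b) holds if $W_i\in[0,1]$ is a latent level of need and $Y_i(t)=g_t(W_i)+\text{noise}$. Here $g_t$ is a Borel function that is one-to-one on each $\mathcal W_{tr}$, and the independent noise has a nonvanishing characteristic function. Appendix A gives distributions of $\nu$ on $[0,1]$ that satisfy (A5b) and (A6b).

## 6. Assessing the Identification Conditions

The rank and asymmetry conditions of Section 5.1 fail only in exceptional cases. Call a cluster's vector of type counts its *table*.

**Result 4.** *Fix $\mathcal W$, the maps $\rho_t$ and the sets $\mathcal V_g$. Let $\mathcal T$ be a finite set of tables, each supported in some $\mathcal V_g$ and satisfying (A3). Suppose that for each $g$ there is a table $N^g$ supported in $\mathcal V_g$ such that $\mathcal T$ contains every table formed by adding to $N^g$ eight individuals with types in $\mathcal V_g$. Then (A5) and (A6\*) hold for Lebesgue-almost every distribution on $\mathcal T$. Moreover, (A4) holds on a set of outcome distributions that is open and dense in total variation.*

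For $K=2$ and $G=1$, one can take $N^1$ to hold six always-takers and six never-takers. Clusters of size 20 are therefore large enough, whatever the number of types.

The next result shows that asymmetry, clustering and triples are each needed.

**Result 5.** *Let $K=2$, let the types be the four strata, and let there be no group effects.*

*(a) Suppose that the distribution of the table is unchanged by exchanging $N_{11}$ and $N_{10}$, and that $\mu^1_{11}\ne\mu^1_{10}$. Then (A1)–(A5) do not identify $\tau_{11}$.*

*(b) If cluster-mates have independent strata, (A1), (A2b) and (A4b) do not in general identify $\tau_{11}$, for any $n$.*

*(c) Two models can satisfy all conditions of Result 3 and give the same observed distribution of pairs, yet have different values of $\tau_{11}$.*

The model also has testable implications. The link in Step 4 is computed from $Z^1$ and $Z^0$ alone, but it must carry every $M_k^0$ to $M_k^1$. Such checks can refute the model, although they cannot confirm it. In particular, (A4) and (A4b) assume that every latent distinction leaves a trace in both research conditions, which the data cannot verify.

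## 7. Conclusions

A clustered RCT can identify the full decomposition of an ITT effect into effects on always-takers, on those who change services, and on never-takers. Ignorability, monotonicity and exclusion restrictions are replaced by the assumption that, apart from an arbitrary shift for each service group, outcomes differ across clusters only through latent composition. The results cover multiple service options and group-level spillovers, neither of which the framework of [1] allows.

This assumption is substantive, and our models are not nested with the ignorability model. Results 1 and 2 do not cover strata whose outcome distributions are exact translates, or continuous cluster effects specific to each stratum. Result 2 is a pointwise large-sample statement that relies on moments of up to eight individuals. We have not studied finite-sample performance, and we expect that many clusters will be needed when types are weakly separated or the composition is nearly symmetric. Inference that remains valid in those cases is an open problem.

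## Appendix A. Proofs of the Results

### A.1. Proof of Result 1 and Formula (9)

**Polynomial representation.** Fix a group $(t,r)$ with $\mathcal W_{tr}$ nonempty. Blocks with no types play no role. Let $\Delta$ be the set of probability vectors $x$ on $\mathcal W_{tr}$ with compatible support. This set is a union of faces of a simplex, and an *edge* is the segment joining two distinct compatible vertices.

Let $\mathcal P_d$ be the polynomial functions of degree at most $d$ on $\Delta$. Since $\sum_wx_w=1$, each $P\in\mathcal P_d$ can be written as
$$P(x)=\sum_{w_1,\dots,w_d}k(w_1,\dots,w_d)\,x_{w_1}\cdots x_{w_d}.$$
A homogeneous polynomial that vanishes on a face has no monomial supported on that face. Hence $P$ determines the symmetrization of its *kernel* $k$ on compatible tuples.

The types $W_{(1)},\dots,W_{(8)}$ of the eight draws are exchangeable and compatible. Therefore
$$\Lambda(P)=E\big[\chi\,k(W_{(1)},\dots,W_{(8)})\big]$$
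is a well-defined linear functional on $\mathcal P_8$. Condition (A5)(i) says that $(P,P')\mapsto\Lambda(PP')$ is nondegenerate on $\mathcal P_4$.

For $a\in\mathbb R^q$, let $Q_a\in\mathcal P_2$ have the symmetric kernel $a^\top H(w,w')$, and write $Q_u=Q_{e_u}$. Then $Q_1=1$. By adequacy, $a\mapsto Q_a$ is onto $\mathcal P_2$, so the products $Q_uQ_v$ span $\mathcal P_4$.

The group effect cancels from each $h_{kl}$, and disjoint pairs are conditionally independent by (A2). The entries of $\Gamma$ are thus $\Lambda(Q_uQ_vQ_{u'}Q_{v'})$. Nondegeneracy gives
$$\ker\Gamma=\Big\{\sum_{u,v}B_{uv}\,e_u\otimes e_v:\ \sum_{u,v}B_{uv}Q_uQ_v=0\text{ on }\Delta\Big\}.\tag{A.1}$$

Let $f_a(w)=a^\top H(w,w)$. On the edge from $w$ to $w'$, the quadratic coefficient of $Q_a$ is $f_a(w)-2a^\top H(w,w')+f_a(w')$. It follows that $Q_a$ is affine on every edge if and only if
$$a^\top H(w,w')=\tfrac12\{f_a(w)+f_a(w')\}\quad\text{for all compatible }w,w',\tag{A.2}$$
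and that this holds if and only if $Q_a\in\mathcal P_1$. Finally, fix $z(x)=\sum_wz_wx_w$ with distinct coefficients, so that $z$ is nonconstant on every edge.

**Step 1: $\mathcal A_r=\{a:Q_a\in\mathcal P_1\}$.** Let $D$ satisfy the condition in (5). Choose $a$ and $c$ with $Q_a=z$ and $Q_c=z^2$. By (A.1), $a\otimes a-c\otimes e_1\in\ker\Gamma$. Applying $D\otimes I+I\otimes D$ and using (A.1) again gives
$$z^2Q_{De_1}=2zQ_{Da}-Q_{Dc}.$$
The right side has degree at most three on every edge. So $Q_{De_1}$ is affine on every edge, and it lies in $\mathcal P_1$.

Conversely, let $Q_a\in\mathcal P_1$. For $d=2,4$, let $\partial_d$ be the linear map of $\mathcal P_d$ that multiplies the symmetric kernel by $\frac12\sum_{l=1}^df_a(w_l)$. Then
$$\partial_4(PP')=(\partial_2P)P'+P\,\partial_2P'\qquad\text{for }P,P'\in\mathcal P_2,$$
and $\partial_21=Q_a$ by (A.2). Choose $D$ column by column so that $De_1=a$ and $Q_{De_u}=\partial_2Q_u$ for all $u$. If $\sum B_{uv}Q_uQ_v=0$, then
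$$\sum B_{uv}\big(Q_{De_u}Q_v+Q_uQ_{De_v}\big)=\partial_4\sum B_{uv}Q_uQ_v=0.$$
Thus $D$ satisfies the condition in (5), and $a\in\mathcal A_r$.

In particular, (A.2) holds on $\mathcal A_r$, and $a\mapsto f_a$ maps $\mathcal A_r$ onto $\mathbb R^{\mathcal W_{tr}}$.

**Step 2: the type means.** Let $\eta(w)$ be the mean of $F^t_w$, and put $\bar\eta(x)=\sum_w\eta(w)x_w$. Let $\kappa_u\in\mathcal P_2$ have kernel $E[e_u^\top h(\varepsilon-\varepsilon')\,\varepsilon]$.

The entries on the right of (6) are $\Lambda\big((Q_u\bar\eta-\kappa_u)Q_{u'}Q_{v'}\big)$. By nondegeneracy, (6) is equivalent to
$$Q_u\,(Q_{b_r}-\bar\eta)=Q_{c_u}-\kappa_u\qquad\text{for all }u.$$
A solution exists: take $Q_{b_r}=\bar\eta$ and $Q_{c_u}=\kappa_u$.

For any solution, $z^2(Q_{b_r}-\bar\eta)\in\mathcal P_2$, because $z^2$ is a linear combination of the $Q_u$. Hence $Q_{b_r}-\bar\eta$ is constant on every edge. It follows that $b_r\in\mathcal A_r$ and that $\eta-f_{b_r}$ takes the same value at any two compatible types.

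Consequently, $\tilde U_r=U_{t,r}+\eta(W_i)-f_{b_r}(W_i)$ is the same for all members $i$ of the group. Writing $\mathcal F$ for the conditioning variables in (A2), we have
$$E[Y_i(t)\mid\mathcal F]=\tilde U_r+f_{b_r}(W_i).\tag{A.3}$$

**Step 3: the moments.** For $a\in\mathcal A^t$, let $f_a$ be the function on $\mathcal W$ that equals $f_{a_r}$ on $\mathcal W_{tr}$. The map $\iota_t:a\mapsto f_a$ is onto $\mathbb R^{\mathcal W}$. It satisfies $f_e=1$ and $f_{\Pi_ra}=1(\rho_t=r)f_a$.

By (A.2), the product in (7) has conditional mean
$$\prod_l\tfrac12\{f_{a^l}(W_{i_l})+f_{a^l}(W_{i_l'})\}$$
given $\mathcal F$. The weight that (7) gives to a tuple $(i_1,i_1',\dots,i_k,i_k')$ depends only on the groups of its pairs and the sizes of those groups. It is therefore unchanged when $i_l$ and $i_l'$ are exchanged. So the $2^k$ terms in the expanded product have equal weighted sums, and
$$M_k^t(a^1,\dots,a^k)=M_k(f_{a^1},\dots,f_{a^k}).\tag{A.4}$$

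Similarly, by (A.2) and (A.3), the summand in (8) with $b=b^t$ has conditional mean
$$\tfrac12\{f_a(W_i)+f_a(W_{i'})\}\Big[\tilde U_{R_i(t)}+\tfrac12\{f_b(W_{i''})-f_b(W_{i'''})\}\Big].$$
The last difference cancels on exchanging $i''$ and $i'''$. Exchanging $i$ and $i'$ then gives
$$\Psi^t(a,b^t)=E\sum_if_a(W_i)\,\tilde U_{R_i(t)}.\tag{A.5}$$
By (A1), the forms $M_k$ on the right of (A.4) are the same for both research groups.

**Step 4: the link.** By (A.4) and (A5)(ii), the null space of $M_2^t$ on $\mathcal A^t$ is $\ker\iota_t$. So $\iota_t$ restricts to a bijection from $\mathcal E^t$ to $\mathbb R^{\mathcal W}$.

The map $\iota_t^{-1}\iota_{1-t}$ has the properties required of $C^t$. If $C$ is any map with those properties, then $\iota_tC\iota_{1-t}^{-1}$ fixes $1$ and preserves $M_1$, $M_2$ and $M_3$. By (A6) it is the identity. Thus $C^t$ is unique, and $f_{C^ta}=f_a$ for all $a\in\mathcal A^{1-t}$.

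We next check that (A6\*) implies (A6). Let $A$ be a map as in (A6). It is invertible because $M_2$ is nondegenerate. By (4), $L_{Af}=AL_fA^{-1}$, so $\operatorname{tr}L_{Af}=\operatorname{tr}L_f$ and $Af^*=f^*$. Hence $A$ commutes with $L$ and fixes every $L^k1$, which forces $A=I$.

Under (A6\*), the columns of $Z^t$ are $\iota_t^{-1}L^k1$. They span $\mathcal E^t$ because $|\mathcal W|\le Kq$. Since $Z^t=C^tZ^{1-t}$, we obtain $C^t=Z^t(Z^{1-t})^+$.

**Step 5: the strata.** Let $1_s=1(\rho_1=r)\,1(\rho_0=r')$. Steps 3 and 4 give $f_{J^ta}=1_sf_a$ for $a\in\mathcal A^t$. By (A.3)–(A.5),
$$M_1^t(J^te)=E\sum_i1(S_i=s),$$
$$M_1^t(J^tb^t)+\Psi^t(J^te,b^t)=E\sum_i1(S_i=s)\{f_{b^t}(W_i)+\tilde U_{R_i(t)}\}=E\sum_i1(S_i=s)Y_i(t).$$
This proves (9).

Given two models with the same observed distribution, choose $h$ adequate for both by concatenation. Every object in Section 5.2 depends only on $h$ and the observed distribution, so (9) gives the same values in both models. ∎

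### A.2. Proof of Result 2

By (A1), $\hat\theta^1$ and $\hat\theta^0$ are independent averages of independent, identically distributed vectors. These vectors have finite variance because $h$ and $n$ are bounded and the outcomes are square-integrable.

Each step of Section 5.2 computes a null space, a range or the solution of a linear system. For instance, the admissible $D$ in (5) form the null space of the linear map $D\mapsto\Gamma(D\otimes I+I\otimes D)(I-\Gamma^+\Gamma)$.

We argue by induction over the finitely many operations. The claim is that each estimated quantity equals, with probability tending to one, a fixed function of $(\hat\theta^1,\hat\theta^0)$ that is smooth near the truth and takes the correct value there. Arithmetic operations preserve this property, as does the final division by a positive quantity.

Suppose $\hat X$ has the property and its population value $X$ has rank $k$. Then $\hat X-X=O_p(m^{-1/2})$. By Weyl's inequality, exactly $k$ singular values of $\hat X$ exceed $m^{-1/4}$ with probability tending to one. On that event the thresholded inverse equals
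$$(\hat X^\top\hat XP+I-P)^{-1}P\hat X^\top,$$
where $P$ projects onto the top $k$ eigenvectors of $\hat X^\top\hat X$. Near $X$, those eigenvalues are separated from the rest, so $P$ is a smooth function of $\hat X$. The displayed matrix is therefore smooth, and it equals $X^+$ at $X$. This completes the induction.

The central limit theorem and the delta method give (10). Continuity of the gradient and the law of large numbers give consistency of the variance estimator. The other estimands are smooth functions of the same quantities. ∎

### A.3. Proof of Result 3

Let $\bar\nu=E\nu$ and $O_i=(R_i(t),Y_i(t))$. For a bounded measurable function $a(r,y)$, put $f_a(w)=E[a(O_i)\mid W_i=w]$.

If $f$ is orthogonal in $L^2(\bar\nu)$ to every $f_a$, then $E[f(W_i)\mid O_i]=0$, so $f=0$ by (A4b). The $f_a$ are therefore dense. Since $f_{a1(\cdot=r)}=1(\rho_t=r)f_a$, those with $a$ supported on service option $r$ are dense among the functions vanishing outside $\mathcal W_{tr}$.

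Jensen's inequality gives $E[\nu(f)^2]\le\bar\nu(f^2)$, and (A2b) gives
$$E[a(O_1)a'(O_2)]=E[\nu(f_a)\nu(f_{a'})],\qquad E[a(O_1)a(O_2)a(O_3)]=E[\nu(f_a)^3].$$
Let $\mathcal E^t$ be the Hilbert completion of the bounded functions under the first of these observed forms. The map $a\mapsto\nu(f_a)$ extends to an isometry $\iota_t$ of $\mathcal E^t$ onto $\mathcal H$. It sends the closure of the functions supported on option $r$ onto $\mathcal H_{tr}$. By the norm equivalence in (A5b), the observed cubic form extends continuously to $\mathcal E^t$, where it corresponds to $E[\xi^3]$.

By (A6b), $\iota_1^{-1}\iota_0$ is the only isometry of $\mathcal E^0$ onto $\mathcal E^1$ that fixes the constant function and preserves the cubic forms. The observed distribution therefore determines a single copy of $\mathcal H$. Within it, all the subspaces $\mathcal H_{tr}$ and all the elements $\nu(f_a)$ from both research groups are known.

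Now
$$\nu(f_a)=\sum_s\nu(1_sf_a),\qquad \nu(1_{(r,r')}f_a)\in\mathcal H_{1r}\cap\mathcal H_{0r'}.$$
This is the only decomposition of $\nu(f_a)$ into elements of those intersections. Indeed, suppose $\sum_{r,r'}\xi_{rr'}=0$ with $\xi_{rr'}\in\mathcal H_{1r}\cap\mathcal H_{0r'}$. Independence of the $\mathcal H_{1r}$ gives $\sum_{r'}\xi_{rr'}=0$ for each $r$. Independence of the $\mathcal H_{0r'}$ then gives $\xi_{rr'}=0$.

Each $\nu(1_sf_a)$ is thus identified, and so is its inner product with $1$. For $a=1(y\le c)$, that inner product is $\Pr(S_i=s,Y_i(t)\le c)$. ∎

**An example with continuous types.** Let $\mathcal W=[0,1]$, with the strata given by $K^2$ intervals. Take an orthonormal basis $\varphi_0=1,\varphi_1,\dots$ of bounded functions in which the first $K^2$ span the stratum indicators and each later one is supported in a single stratum.

Let $\nu$ have density $1+\sum_{k\ge1}c_k\xi_k\varphi_k$. The $\xi_k$ are independent, standardized and uniformly bounded, with distinct positive third moments $\gamma_k$. The constants $c_k>0$ are small enough that the series converges uniformly and the density is positive.

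Then $\nu(\varphi_k)=c_k\xi_k$, so $1,\xi_1,\xi_2,\dots$ is an orthonormal basis of $\mathcal H$. Bounded fourth moments and independence give the norm equivalence. Each $\mathcal H_{tr}$ is spanned by the $\nu(1_s)$ for its strata and by the later $\xi_k$ whose $\varphi_k$ is supported in those strata. The $\nu(1_s)$ form a basis of the span of $1,\xi_1,\dots,\xi_{K^2-1}$, so (A5b) holds.

A map as in (A6b) preserves the orthogonal complement of $1$ and the cubic form $\sum_k\gamma_kx_k^3$ on it. It therefore preserves $\sum_k\gamma_k^2x_k^2$, which is the squared Hilbert–Schmidt norm of the associated trilinear form contracted with $x$. The $\gamma_k^2$ are distinct, so the map is diagonal with entries $\pm1$. The cubic form forces every entry to be $+1$.

### A.4. Proof of Result 4

The entries of the matrices in (A5), and those of $M_3$, are linear in the probabilities $(\lambda_N)_{N\in\mathcal T}$. The determinants in (A5) are therefore homogeneous polynomials in $\lambda$. So is $\det[1,L1,\dots,L^{|\mathcal W|-1}1]$ after multiplication by a power of $\det M_2$. A nonzero homogeneous polynomial vanishes on a null subset of the simplex. It suffices to show that each of these polynomials is nonzero for some real weights $\lambda$, which may be negative.

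We use an interpolation fact. For a set $X$ of types, the nonnegative integer vectors $v$ on $X$ with sum 8 determine every polynomial of degree at most 8 on the hyperplane $\sum_wv_w=8$. This holds because the polynomials $\prod_w\binom{v_w}{k_w}$ with $\sum_wk_w=8$ are the indicators of these points, and their number equals the dimension of the polynomial space.

*Conditions (A5)(ii) and (A6\*).* Given the table, the sums in (3) are polynomials in it of degree at most 3. For each $w$, choose $g$ with $w\in\mathcal V_g$, and apply the interpolation fact with $X=\mathcal V_g$. Real weights on $\mathcal T$ then reproduce the moments of a cluster whose $n_w=|N^g|+8$ members all have type $w$.

Combining such clusters, we can obtain $M_2=\operatorname{diag}(\alpha_w)$ for any $\alpha_w>0$, with $M_3$ diagonal and having entries $\alpha_w(n_w-2)$. Then (4) gives $L=\operatorname{diag}\big((n_w-2)^2/\alpha_w\big)$. If these entries are distinct, the determinant for (A6\*) is a nonzero Vandermonde determinant.

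*Condition (A5)(i).* Take a nonempty $X=\mathcal V_g\cap\mathcal W_{tr}$. On the tables $N^g+v$ with $v$ supported in $X$, the group has a fixed size $k\ge8$. Given the table, $\Lambda(P)$ is a polynomial of degree at most 8 in the group's counts. Real weights therefore reproduce the functional $\Lambda$ of any group of size $k$ with types in $X$.

Averaging over multinomial counts with probability vector $x$ makes the eight draws independent, which gives $\Lambda(P)=P(x)$. Now average $x$ uniformly over the face and sum over $g$. The resulting functional has $\Lambda(P^2)>0$ for every nonzero $P\in\mathcal P_4$, so it is nondegenerate.

*Condition (A4).* This condition is equivalent to the nonvanishing, in each group, of some maximal minor of the vectors $H(w,w')$ for some bounded $h$. It is therefore open in total variation.

For density, number the types and let $\Phi_w=N(0,2^w)$. The variances $2^w+2^{w'}$ are distinct across unordered pairs, and half-normal distributions with distinct variances are linearly independent. So the $\Phi_w$ satisfy (A4). For the distributions $(1-\delta)F_w^t+\delta\Phi_w$, a suitable minor is a polynomial in $\delta$ that is nonzero at $\delta=1$. Hence (A4) holds for all but finitely many $\delta$. ∎

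### A.5. Proof of Result 5

(a) Exchange $F^1_{11}$ and $F^1_{10}$. In the treatment group this has the same effect as exchanging $N_{11}$ and $N_{10}$, so the observed distribution is unchanged. The control group is unaffected, and (A1)–(A5) are preserved. However, $\tau_{11}$ changes by $\mu^1_{10}-\mu^1_{11}\ne0$.

For (b) and (c), let outcomes be binary and all four shares positive. Let the two strata in each service group have different success probabilities in $[1/3,2/3]$, so that (A4b) holds. Let $\bar\mu$ be the $\pi$-weighted average of $\mu^1_{11}$ and $\mu^1_{10}$, and replace each of these two probabilities $\mu$ by $2\bar\mu-\mu$. This preserves (A4b) and changes $\tau_{11}$. It leaves the weighted first and second moments of the two probabilities unchanged.

(b) With independent strata, the observed distribution depends on the two probabilities only through their weighted first moment. It is therefore unchanged.

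(c) Let each cluster consist of a single stratum, and let the four shares be distinct. Then $\mathcal H$ is the space of functions of the cluster's stratum, and (A5b) holds. A map as in (A6b) preserves $E[\xi\xi'\xi'']$ by polarization, and hence preserves products. It therefore permutes the stratum indicators while preserving their probabilities, so it is the identity. Both models thus satisfy the conditions of Result 3.

The observed distribution of a pair depends on the two probabilities only through their weighted first and second moments. It is the same in both models. ∎
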